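# A Short Proof of the Prediction Error Expansion for Averaged Integrated Autoregressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin (2023, Theorem 1) gives an asymptotic expression for the mean squared prediction error (MSPE) of a weighted average of least squares autoregressive forecasts. The expression is uniform in the weights and holds for infinite-order autoregressions integrated of any order $d$. We give a short, self-contained proof. A single coupling replaces the forecast errors by surrogates whose covariances can be computed exactly, and one perturbation identity controls the replacement. The unit-root constant $d(d+1)$ follows from Itô's formula and Brownian scaling. No result from the literature on autoregressive prediction is assumed. The proof also weakens the restriction on the largest order $K_n$ from $K_n^{\max\{4d-1,3\}}=o(n)$ to $K_n^3=o(n)$.

**Keywords:** Model Averaging, Integrated Autoregressions, Prediction Error, Coupling

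**JEL classification:** C22, C52, C53

## 1 Introduction

A forecaster usually estimates an autoregression from the same series that is to be predicted. The MSPE is then hard to evaluate for two reasons. The estimated coefficients depend on the observations to which they are applied, and they involve the inverse of a random Gram matrix whose moments must be bounded. Ing and Wei (2003) overcame both difficulties for stationary AR($\infty$) processes. Ing (2001) and Ing and Sin (2006) treated a regressor with one unit root. Ing et al. (2010) treated AR($\infty$) processes integrated of order $d$, where estimating the unit roots costs $d(d+1)\sigma^2/n$ asymptotically. Lin (2023) extended their expansion to all convex combinations of forecasts. That theorem underlies his comparison of model averaging with model selection and his definition of optimal weights.

The existing proof is long. Lin (2023) uses six lemmas, which pass through a chain of truncated statistics and bound the cross products separately. These lemmas in turn draw on Ing et al. (2010) for a sharp inverse moment theorem, the unit-root constant, five appendix lemmas and several intermediate estimates. We know of no shorter earlier proof.

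This paper replaces both layers of that argument. The simplifications are as follows.

1. **Cross products need no estimates.** We construct one surrogate for each forecast error. Its unit-root, stationary estimation and misspecification parts are exactly orthogonal, within and across models.
2. **No sharp inverse moment bound in growing dimension is needed.** A polynomial bound suffices. One covering lemma gives both this bound and the bound for the $d\times d$ unit-root block.
3. **The constant $d(d+1)$ is computed directly.** It is the scaling exponent of a determinant. No almost sure theory of accumulated prediction errors is used.
4. **The weights enter only at the end.** Every remainder is bounded for one model at a time, and uniformity rests on the inequality $kl\le K_n\min(k,l)$.

Several ingredients come from earlier work. The change of regressors and the cut at time $n-\sqrt n$ are those of Ing et al. (2010) and Lin (2023). Replacing innovations by independent copies is a standard coupling; see Wu (2005). The covering argument follows Findley and Wei (2002) and Ing and Wei (2003), and the latter paper also offsets a crude inverse moment bound by a small probability. The use of interleaved subsamples follows Ing and Sin (2006, Lemma 3). The Brownian limit is of the type studied by Chan and Wei (1988). Our Itô identity is a continuous-time form of the least squares recursion of Lai and Wei (1982) and Wei (1987), who linked prediction errors to log determinants. We prove what we need of each ingredient.

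Section 2 gives the model and assumptions. Section 3 states the theorem and explains the argument, and Section 4 concludes. The Appendix contains the complete proof.

## 2 Model framework and assumptions

Let $L$ be the backshift operator and $\Delta=1-L$. We observe $y_1,\dots,y_n$, where $y_t=0$ for $t\le0$ and

$$
A(L)\Delta^dy_t=\epsilon_t\quad(t\ge1),\qquad A(z)=1+\sum_{j\ge1}a_jz^j. \tag{2.1}
$$

The innovations $\epsilon_t$, $t\in\mathbb Z$, are independent with mean zero and variance $\sigma^2>0$. Their distributions may differ. We suppose that

$$
A(z)\ne0\ \text{ for }|z|\le1,\qquad \sum_jj|a_j|<\infty. \tag{2.2}
$$

As in Lin (2023), we also use the standard consequence

$$
B(z):=1/A(z)=\sum_{j\ge0}b_jz^j\ne0\ \text{ for }|z|\le1,\qquad\sum_jj|b_j|<\infty. \tag{2.3}
$$

The differenced series and its covariance stationary version are

$$
z_t=\Delta^dy_t=\sum_{j=0}^{t-1}b_j\epsilon_{t-j},\qquad z_{t,\infty}=\sum_{j\ge0}b_j\epsilon_{t-j}.
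$$

For a sequence $\mathbf c=(c_1,c_2,\dots)$, put $\|\mathbf c\|_z^2=\mathrm E(\sum_{j\ge1}c_jz_{t-j,\infty})^2$. Let $\mathbf a=(a_1,a_2,\dots)$, and let $\mathbf a(p)=(a_1(p),\dots,a_p(p),0,\dots)$ minimize $\|\mathbf a-\mathbf c\|_z$ over sequences that vanish after position $p$. Thus $-\mathbf a(p)$ gives the best linear predictor of $z_{t,\infty}$ from $p$ lags, and $\mathbf a(0)=0$.

Let $K_n\ge\max(1,d)$, $N=n-K_n$ and $\mathbf y_t(k)=(y_t,\dots,y_{t-k+1})'$. The least squares AR($k$) forecast is

$$
\hat y_{n+1}(k)=\mathbf y_n(k)'\Big[\sum_{t=K_n}^{n-1}\mathbf y_t(k)\mathbf y_t(k)'\Big]^{-1}\sum_{t=K_n}^{n-1}\mathbf y_t(k)y_{t+1}. \tag{2.4}
$$

The averaged forecast is $\hat y_{n+1}(\mathbf w)=\sum_kw_k\hat y_{n+1}(k)$, with weights in

$$
\mathcal H_n^d=\Big\{\mathbf w\in[0,1]^{K_n}:\ \sum_kw_k=1,\ \ w_k=0\text{ for }k<d\Big\}.
$$

From now on, model orders range over $\max(1,d),\dots,K_n$.

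**Assumption 1.** The integer $d\ge0$ is fixed.

**Assumption 2.** There are $\alpha,\delta,C>0$ with the following property. For all $1\le l\le t$ and all unit vectors $v\in\mathbb R^l$, the distribution function $\Phi$ of $(\epsilon_t,\dots,\epsilon_{t-l+1})v$ satisfies $|\Phi(x)-\Phi(x')|\le C|x-x'|^\alpha$ whenever $|x-x'|\le\delta$.

**Assumption 3.** $\sup_t\mathrm E|\epsilon_t|^q<\infty$ for every positive integer $q$.

**Assumption 4.** $K_n^3=o(n)$.

Assumptions 1–3 are those of Lin (2023). Assumption 4 equals his for $d\le1$ and is weaker for $d\ge2$. Lemma 3 below shows that the inverse in (2.4) exists almost surely for large $n$. We use Assumption 2 only through its consequence

$$
\sup_x\Pr\big(|(\epsilon_t,\dots,\epsilon_{t-l+1})v-x|\le\eta\big)\le C(\eta/|v|)^\alpha\qquad(v\neq0,\ \eta>0). \tag{2.5}
$$

Here and below, $|\cdot|$ is the Euclidean or operator norm, $|\cdot|_1$ is the $\ell^1$ norm, and $\|X\|_q=(\mathrm E|X|^q)^{1/q}$. Constants $C$ may change from line to line. We write

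$$
X=O_*(c)
$$

if, for every $q\ge2$, we have $\|X\|_q\le C_qc$ for all $n\ge n_q$. Neither $C_q$ nor $n_q$ may depend on the time, coordinate or model indices. By Hölder's inequality, $O_*(c)O_*(c')=O_*(cc')$. By Minkowski's inequality, a $k$-vector with $O_*(c)$ entries is $O_*(\sqrt k\,c)$, and a $k\times k$ matrix with such entries is $O_*(kc)$.

## 3 Asymptotic expression of the MSPE

Put $A_k=\|\mathbf a-\mathbf a(k-d)\|_z^2$ and

$$
L_n^d(\mathbf w)=\sigma^2\frac{d(d+1)}N+\sigma^2\frac{\sum_{k,l}w_kw_l\min(k,l)-d}{N}+\sum_{k,l}w_kw_lA_{\max(k,l)}. \tag{3.1}
$$

**Theorem 1.** Under (2.1)–(2.3) and Assumptions 1–4,

$$
\lim_{n\to\infty}\ \sup_{\mathbf w\in\mathcal H_n^d}\left|\frac{\mathrm E\big(y_{n+1}-\hat y_{n+1}(\mathbf w)\big)^2-\sigma^2}{L_n^d(\mathbf w)}-1\right|=0.
$$

This contains Theorem 1 of Lin (2023). Neither $K_n$ nor $NL_n^d(\mathbf w)$ is required to diverge, and finite-order autoregressions are included.

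The idea is to cut the sample at $m=n-\lfloor\sqrt n\rfloor$. The estimated coefficients and the normalized integrated regressors change little after time $m$. The final stationary lags depend little on innovations before time $m$. We therefore stop the former at $m$, and we rebuild the latter from an independent copy of the early innovations. When $\sigma=1$, this gives a surrogate $T_k$ for $y_{n+1}-\hat y_{n+1}(k)-\epsilon_{n+1}$ that satisfies the exact identity

$$
\mathrm E\,T_kT_l=\frac{\mathrm E\xi_n^2}N+\frac{m-K_n}{N}\cdot\frac{\min(k,l)-d}{N}+A_{\max(k,l)}. \tag{3.2}
$$

The variable $\xi_n$ depends only on the integrated innovations, and not on the model. The three terms of (3.2) correspond to those of (3.1). What remains is to show that $\mathrm E\xi_n^2\to d(d+1)$ and that the surrogates are close to the true errors.

## 4 Conclusion

The uniform MSPE expansion for averaged integrated autoregressions reduces to the covariance identity (3.2) and one remainder bound. The integration order affects the constants in this argument and the exponent of a crude bound used on a rare event. It does not affect the admissible growth rate of $K_n$. We have not revisited Lin's separate results on data-driven weights. It would be useful to know whether their growth condition can be relaxed in the same way.

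## References

Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd edition. Wiley.

Burkholder, D. L. (1973). Distribution function inequalities for martingales. *The Annals of Probability*, 1:19–42.

Chan, N. H. and Wei, C.-Z. (1988). Limiting distributions of least squares estimates of unstable autoregressive processes. *The Annals of Statistics*, 16:367–401.

Findley, D. F. and Wei, C.-Z. (2002). AIC, overfitting principles, and the boundedness of moments of inverse matrices for vector autoregressions and related models. *Journal of Multivariate Analysis*, 83:415–450.

Ing, C.-K. (2001). A note on mean-squared prediction errors of the least squares predictors in random walk models. *Journal of Time Series Analysis*, 22:711–724.

Ing, C.-K. and Sin, C.-Y. (2006). On prediction errors in regression models with nonstationary regressors. *IMS Lecture Notes–Monograph Series*, 52:60–71.

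Ing, C.-K., Sin, C.-Y., and Yu, S.-H. (2010). Prediction errors in nonstationary autoregressions of infinite order. *Econometric Theory*, 26:774–803.

Ing, C.-K. and Wei, C.-Z. (2003). On same-realization prediction in an infinite-order autoregressive process. *Journal of Multivariate Analysis*, 85:130–155.

Lai, T. L. and Wei, C.-Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *The Annals of Statistics*, 10:154–166.

Lin, T.-C. (2023). Model averaging prediction for possibly nonstationary autoregressions. Federal Reserve Bank of Philadelphia Working Paper 23-08.

Wei, C.-Z. (1987). Adaptive prediction by least squares predictors in stochastic regression models with applications to time series. *The Annals of Statistics*, 15:1667–1682.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory of Probability and Its Applications*, 5:302–305.

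Wu, W. B. (2005). Nonlinear system theory: Another look at dependence. *Proceedings of the National Academy of Sciences*, 102:14150–14154.

## Appendix A: Mathematical Proof

Besides Lyapunov's central limit theorem and Itô's formula, we use two general results.

* For martingale differences $D_t$ and $q\ge2$, we have $\|\sum_tD_t\|_q\le C_q(\sum_t\|D_t\|_q^2)^{1/2}$ (Burkholder, 1973, combined with Minkowski's inequality). In particular, a *linear form* $Y=\sum_tc_t\epsilon_t$ with nonrandom square summable coefficients is $O_*(\|Y\|_2)$.
* Suppose that $Z_{n,J}\Rightarrow Z^{(J)}$ for each $J$, that $Z^{(J)}\Rightarrow Z$, and that $\lim_J\limsup_n\mathrm E|Z_n-Z_{n,J}|=0$. Then $Z_n\Rightarrow Z$ (Billingsley, 1999, Theorem 3.2).

Rescale so that $\sigma=1$. Write $K=K_n$, $m=n-\lfloor\sqrt n\rfloor$ and $\mathcal F_t=\sigma(\epsilon_j:j\le t)$. For a vector or matrix, the argument $(k)$ selects the first $k$ coordinates or the leading $k\times k$ block. Blocks of dimension zero are omitted.

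**Coefficients.** Put

$$
\beta_j=\sum_{l\ge j}|b_l|,\qquad\tau_k=\sum_{j>k-d}|a_j|,\qquad\gamma_k=\mathbf a(k-d)-\mathbf a.
$$

By (2.2) and (2.3), $\sum_j\beta_j<\infty$, $j\beta_j\to0$ and $k\tau_k\to0$. Since $|B(z)|$ is bounded above and away from zero on the unit circle, $\|\cdot\|_z$ is equivalent to the Euclidean norm. Comparing $\mathbf a(k-d)$ with the truncation of $\mathbf a$ therefore gives

$$
|\gamma_k|\le CA_k^{1/2}\le C\tau_k,\qquad|\gamma_k|_1\le\sqrt k\,|\gamma_k|+\tau_k\le C\sqrt k\,\tau_k\le C. \tag{A.1}
$$

In particular, $|\mathbf a(k-d)|_1\le C$, and $A_k=0$ implies $\tau_k=0$.

**The forecast error.** Define

$$
s_t=\Big(\frac{\Delta^{d-1}y_t}{B(1)N^{1/2}},\dots,\frac{y_t}{B(1)N^{d-1/2}},\ z_t,\dots,z_{t-K+d+1}\Big)',
$$

$$
e_{t+1,k}=z_{t+1}+\sum_{j=1}^{k-d}a_j(k-d)z_{t+1-j}.
$$

The coordinates of $s_t(k)$ are obtained by applying to $y_t$ polynomials in $L$, one of each degree $0,\dots,k-1$. Hence $s_t(k)$ is an invertible linear transform of $\mathbf y_t(k)$. Also $y_{t+1}=z_{t+1}+\sum_{j=0}^{d-1}\Delta^jy_t$, so $y_{t+1}-e_{t+1,k}$ is a fixed linear function of $s_t(k)$. Least squares fits that function exactly, and so

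$$
y_{n+1}-\hat y_{n+1}(k)=e_{n+1,k}-N^{-1/2}s_n(k)'\hat G(k)^{-1}\hat g_k, \tag{A.2}
$$

where

$$
\hat G=\frac1N\sum_{t=K}^{n-1}s_ts_t',\qquad\hat g_k=\frac1{\sqrt N}\sum_{t=K}^{n-1}s_t(k)e_{t+1,k}.
$$

**The surrogate.** Let $u_t\in\mathbb R^d$ consist of the normalized repeated partial sums of the innovations:

$$
u_{t,i}=N^{1/2-i}\sum_{j=0}^{t-1}\binom{j+i-1}{i-1}\epsilon_{t-j},\qquad1\le i\le d.
$$

Put $f(\theta)=(1,\theta,\dots,\theta^{d-1}/(d-1)!)'$. For $0\le l\le t\le n$,

$$
u_t=\frac1{\sqrt N}\sum_{j=0}^{t-1}\{f(j/N)+O(n^{-1})\}\epsilon_{t-j}=O_*(1),\qquad u_t-u_l=O_*\Big(\sqrt{\tfrac{t-l}n}\Big). \tag{A.3}
$$

The increment bound is immediate for $i=1$. For $i\ge2$ it follows from $u_{t,i}-u_{t-1,i}=u_{t,i-1}/N$.

Let $x_t=(u_t',z_{t,\infty},\dots,z_{t-K+d+1,\infty})'$, and let $\Gamma$ be the covariance matrix of its last $K-d$ coordinates. The equivalence of norms above gives $|\Gamma^{-1}|\le C$. Define

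$$
V=\frac1N\sum_{t=K}^{m-1}u_tu_t',\qquad G=\begin{pmatrix}V&0\\0&\Gamma\end{pmatrix},\qquad g=\begin{pmatrix}M\\h\end{pmatrix}=\frac1{\sqrt N}\sum_{t=K}^{m-1}x_t\epsilon_{t+1},
$$

where $M\in\mathbb R^d$. Put $\xi_n=u_m'V^{-1}M$, with $\xi_n=0$ if $d=0$. The quantities $G$, $g$ and $\xi_n$ are $\mathcal F_m$-measurable. The entries of $g$ are $O_*(1)$ by Burkholder's inequality.

Finally, let $(\epsilon_t^*)_{t\le m}$ be a copy of $(\epsilon_t)_{t\le m}$ independent of the whole original sequence, and let $\epsilon_t^*=\epsilon_t$ for $t>m$. Put

$$
z_t^*=\sum_{j\ge0}b_j\epsilon^*_{t-j},\qquad\mathbf z^*=(z_n^*,\dots,z^*_{n-K+d+1})',\qquad x^*=\begin{pmatrix}u_m\\\mathbf z^*\end{pmatrix}.
$$

The process $(z_t^*)$ has the law of $(z_{t,\infty})$ and is independent of $\mathcal F_m$. The surrogate is

$$
T_k=r_k^*-N^{-1/2}x^*(k)'G(k)^{-1}g(k),\qquad r_k^*=\sum_{j\ge1}\gamma_{k,j}z^*_{n+1-j}. \tag{A.4}
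$$

The first lemma is a form of Whittle's (1960) inequality for quadratic forms.

**Lemma 1.** Let $X_t=\sum_{j\ge0}c_j\epsilon_{t-j}$ with $|c|_1<\infty$, and let $Y_t$ be linear forms with $\|Y_t\|_2\le\nu$. Then

$$
\sum_{t=K}^{n-1}(X_tY_t-\mathrm EX_tY_t)=O_*(\sqrt n\,|c|_1\nu),\qquad\sum_{t=K}^{n-1}X_tu_t=O_*(\sqrt n\,|c|_1).
$$

**Proof.** By Minkowski's inequality, it suffices to prove the first bound for $X_t=\epsilon_{t-j}$. The sum is then a centered quadratic form $\sum_{i,l}\omega_{il}(\epsilon_i\epsilon_l-\mathrm E\epsilon_i\epsilon_l)$. The nonzero rows of $(\omega_{il})$ are the coefficient sequences of the $Y_t$, so $\sum_{i,l}\omega_{il}^2\le n\nu^2$. The form is the sum of the martingale differences

$$
D_i=\omega_{ii}(\epsilon_i^2-1)+\epsilon_i\sum_{l<i}(\omega_{il}+\omega_{li})\epsilon_l.
$$

The bound for linear forms gives $\|D_i\|_q^2\le C_q\sum_{l\le i}(\omega_{il}^2+\omega_{li}^2)$, and Burkholder's inequality gives the first claim. The second follows from the first, because $|\mathrm EX_tu_t|\le Cn^{-1/2}|c|_1$ by (A.3). □

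**Lemma 2.** Given $q\ge2$, let $\rho=2q+1$ and fix an integer $J>(\rho+3)/\alpha$. Let $X_1,\dots,X_{Jp}$ be random vectors in $\mathbb R^p$ with $\|\max_j|X_j|\|_\rho\le\Lambda$, where $\Lambda\ge1$. Suppose that for all $j$, all unit vectors $v$ and all $\eta>0$,

$$
\Pr(|v'X_j|\le\eta\mid X_1,\dots,X_{j-1})\le C_0\eta^\alpha. \tag{A.5}
$$

Then $\|(\sum_jX_jX_j')^{-1}\|_q\le C\Lambda^2$, where $C$ depends only on $q,J,\alpha$ and $C_0$.

**Proof.** Let $\lambda$ be the smallest eigenvalue of $\sum_jX_jX_j'$, and let $0<\eta\le1/\Lambda$. By comparison of volumes, the unit sphere has an $\eta^3$-net with at most $(3\eta^{-3})^p$ points. If $\lambda\le\eta^2$ and $\max_j|X_j|\le\eta^{-2}$, then some point $v$ of the net satisfies $|v'X_j|\le2\eta$ for every $j$. Successive conditioning and Markov's inequality give

$$
\Pr(\lambda\le\eta^2)\le\big[3\eta^{-3}\{C_0(2\eta)^\alpha\}^J\big]^p+(\Lambda\eta^2)^\rho.
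$$

Since $\alpha J-3>\rho$, the bracket is at most $\eta^\rho$ for $\eta\le\eta_0$, where $\eta_0\in(0,1]$ depends only on $q,J,\alpha$ and $C_0$. Thus $\Pr(\lambda\le\eta^2)\le2\eta^\rho$ for $\eta\le\eta_0/\Lambda$, and

$$
\mathrm E\lambda^{-q}\le(\Lambda/\eta_0)^{2q}+2\int_1^\infty x^{-\rho/(2q)}\,dx\le C\Lambda^{2q}.\qquad\square
$$

**Lemma 3.** (i) $\big[\sum_{t=K}^{n-1}\mathbf y_t(k)\mathbf y_t(k)'\big]^{-1}=O_*(n^{2d+1})$. (ii) $V^{-1}=O_*(1)$, and hence $G^{-1}=O_*(1)$.

**Proof.** Fix $q$, and take $J$ as in Lemma 2.

(i) Passing to a leading block cannot decrease the smallest eigenvalue, so we may take $k=K$. Keep only the terms with $X_j=\mathbf y_{jK}(K)$, $1\le j\le JK$. They are available because $JK^2<n$ for large $n$. By (2.1),

$$
(\epsilon_t,\dots,\epsilon_{t-K+1})'=\Pi\,\mathbf y_t(K)+(\text{an }\mathcal F_{t-K}\text{-measurable vector}).
$$

Here $\Pi$ is the unit triangular Toeplitz matrix formed from the coefficients of $A(z)(1-z)^d$. These coefficients are absolutely summable, so $|\Pi|\le C$.

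For a unit vector $v$, the latest $K$ innovations therefore enter $v'\mathbf y_t(K)$ with a coefficient vector of length $|(\Pi')^{-1}v|\ge1/C$. Hence (2.5) gives (A.5). Also $y_t=O_*(n^d)$, since $y_t$ is a $d$-fold partial sum of $z_t$. It follows that $\max_j|X_j|\le(\sum_{t\le n}y_t^2)^{1/2}=O_*(n^{d+1/2})$. Now apply Lemma 2.

(ii) Let $d\ge1$ and $\ell=\lfloor(m-K)/(Jd+1)\rfloor$. For $0\le i<\ell$, put

$$
H_i=\sum_{j=1}^{Jd}u_{K+i+j\ell}\,u_{K+i+j\ell}'.
$$

By (A.3), the latest $\ell$ innovations enter $v'u_{K+i+j\ell}$ with a coefficient vector whose squared length tends to $\int_0^{1/(Jd+1)}(v'f(\theta))^2d\theta$. The convergence is uniform in $i$, $j$ and unit vectors $v$. The integral is bounded away from zero because the coordinates of $f$ are linearly independent. So (2.5) gives (A.5), and Lemma 2 gives $\|H_i^{-1}\|_q\le C$.

The matrix $NV-\sum_iH_i$ is positive semidefinite. The inequality between arithmetic and harmonic means now yields

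$$
|V^{-1}|\le\frac N{\sum_i\lambda_{\min}(H_i)}\le\frac N{\ell^2}\sum_{i=0}^{\ell-1}|H_i^{-1}|.
$$

Since $N/\ell$ is bounded, $\|V^{-1}\|_q\le C$. □

**Lemma 4.** $\mathrm E\xi_n^2\to d(d+1)$.

**Proof.** Let $d\ge1$. For a standard Brownian motion $W$, define

$$
F_\theta=\int_0^\theta f(\theta-s)\,dW_s,\qquad\mathcal V_\theta=\int_0^\theta F_sF_s'\,ds,\qquad\mathcal M_\theta=\int_0^\theta F_s\,dW_s.
$$

We first check that $(u_m,V,M)\Rightarrow(F_1,\mathcal V_1,\mathcal M_1)$. For an integer $J\ge1$, put $t_j=K+\lfloor j(m-K)/J\rfloor$, $0\le j\le J$. In the sums defining $V$ and $M$, replace $u_t$ by $u_{t_j}$ for $t_j\le t<t_{j+1}$. By (A.3) and the orthogonality of martingale differences, this changes $V$ and $M$ by $O(J^{-1/2})$ in $L^1$.

The modified triple is a polynomial in $u_{t_0},\dots,u_{t_J}$ with convergent coefficients, because the normalized block sums of the innovations are $u_{t_{j+1},1}-u_{t_j,1}$. By (A.3) and Lyapunov's theorem, $(u_{t_j})_j\Rightarrow(F_{j/J})_j$. The modified triple thus converges to $F_1$ together with the left-endpoint sums for $\mathcal V_1$ and $\mathcal M_1$. Letting $J\to\infty$ proves the asserted convergence.

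By Lemma 3(ii) and Fatou's lemma for weak convergence, $\mathcal V_1$ is almost surely invertible and its inverse has all moments. Put $\Xi_\theta=F_\theta'\mathcal V_\theta^{-1}\mathcal M_\theta$ for $\theta\ge1$. Then $\xi_n\Rightarrow\Xi_1$ and $\xi_n=O_*(1)$, so $\mathrm E\xi_n^2\to\mathrm E\Xi_1^2$.

To evaluate this limit, let $Q_\theta=\mathcal M_\theta'\mathcal V_\theta^{-1}\mathcal M_\theta$. Since $d\log\det\mathcal V_\theta=F_\theta'\mathcal V_\theta^{-1}F_\theta\,d\theta$, Itô's formula gives

$$
dQ_\theta=2\Xi_\theta\,dW_\theta+d\log\det\mathcal V_\theta-\Xi_\theta^2\,d\theta. \tag{A.6}
$$

Let $D=\mathrm{diag}(\theta^{1/2},\theta^{3/2},\dots,\theta^{d-1/2})$. By Brownian scaling, $(F_\theta,\mathcal V_\theta,\mathcal M_\theta)$ has the law of $(DF_1,\ \theta D\mathcal V_1D,\ \theta^{1/2}D\mathcal M_1)$. Consequently,

$$
Q_\theta\overset{\rm law}=Q_1,\qquad\Xi_\theta\overset{\rm law}=\theta^{-1/2}\Xi_1,\qquad\det\mathcal V_\theta\overset{\rm law}=\theta^{d(d+1)}\det\mathcal V_1.
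$$

The variables $F_1$, $\mathcal M_1$, $\mathcal V_1$ and $\mathcal V_1^{-1}$ have all moments. Hence $Q_1$, $\Xi_1^2$ and $\log\det\mathcal V_1$ are integrable, and the stochastic integral in (A.6) over $[1,2]$ has mean zero. Integrating (A.6) over $[1,2]$ and taking expectations gives

$$
0=d(d+1)\log2-\mathrm E\Xi_1^2\,\log2.\qquad\square
$$

The last lemma compares the four factors in (A.2) with their counterparts in (A.4).

**Lemma 5.**

(i) $\hat G(k)-G(k)=O_*(kn^{-1/2})$.

(ii) $\hat g_k-g(k)=O_*\big(\sqrt k\,(n^{-1/4}+\tau_k)\big)$.

(iii) $s_n(k)-x^*(k)=O_*(\sqrt k\,n^{-1/4})$.

(iv) $\max_k\|e_{n+1,k}-\epsilon_{n+1}-r_k^*\|_2=o(n^{-1/2})$.

**Proof.** We have $z_t-z_{t,\infty}=O_*(\beta_t)$ for $t\ge1$. If $d\ge1$, we also have

$$
\Delta^{d-1}y_t-B(1)\sum_{j=1}^t\epsilon_j=-\sum_{j=0}^{t-1}\Big(\sum_{l>j}b_l\Big)\epsilon_{t-j}=O_*(1).
$$

Taking $i-1$ further partial sums and normalizing gives $s_{t,i}-u_{t,i}=O_*(n^{-1/2})$ for $i\le d$. Thus, for all $i\le K\le t\le n$,

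$$
s_{t,i},\,x_{t,i}=O_*(1),\qquad s_{t,i}-x_{t,i}=O_*(\delta_t),\qquad\delta_t:=n^{-1/2}+\beta_{t-K+1}. \tag{A.7}
$$

In this proof, unmarked sums run over $K\le t<n$. Note that $\sum\delta_t\le C\sqrt n$ and $\sum\delta_t^2\le C$.

(i) By (A.7), $\hat G_{ij}=N^{-1}\sum x_{t,i}x_{t,j}+O_*(n^{-1/2})$. This average equals $G_{ij}+O_*(n^{-1/2})$ in each of the three cases. If $i,j\le d$, discard the last $\lfloor\sqrt n\rfloor$ summands. If $i,j>d$, use the first bound of Lemma 1. Otherwise use its second bound.

(ii) Let $r_{t,k}=\sum_{j\ge1}\gamma_{k,j}z_{t+1-j,\infty}$. By (A.1), this linear form is $O_*(\tau_k)$, and its coefficients on the innovations have $\ell^1$ norm at most $C\sqrt k\,\tau_k$.

Replacing every $z_j$ by $z_{j,\infty}$ in $e_{t+1,k}$ produces $\epsilon_{t+1}+r_{t,k}$. As $|\mathbf a(k-d)|_1\le C$, the change is $O_*(\beta_{t-K+1})$. For $i\le k$, write

$$
\begin{aligned}
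\sqrt N(\hat g_{k,i}-g_i)={}&\sum s_{t,i}(e_{t+1,k}-\epsilon_{t+1}-r_{t,k})+\sum(s_{t,i}-x_{t,i})r_{t,k}\\
&+\sum(s_{t,i}-x_{t,i})\epsilon_{t+1}+\sum_{t=m}^{n-1}x_{t,i}\epsilon_{t+1}+\sum x_{t,i}r_{t,k}.
\end{aligned}
$$

The first two sums are $O_*(1)$ and $O_*(\sqrt n\,\tau_k)$ by Minkowski's inequality. The next two are $O_*(1)$ and $O_*(n^{1/4})$ by Burkholder's inequality.

Consider the last sum. If $d<i\le k$, the normal equations for $\mathbf a(k-d)$ give $\mathrm Ex_{t,i}r_{t,k}=0$. Lemma 1 with $X_t=x_{t,i}$ and $Y_t=r_{t,k}$ then bounds the sum by $O_*(\sqrt n\,\tau_k)$. For the $d$ coordinates $i\le d$, the second bound of Lemma 1 with $X_t=r_{t,k}$ gives $O_*(\sqrt{nk}\,\tau_k)$. Since $d$ is fixed, combining the coordinates proves (ii).

(iii) and (iv). For $n+1-K\le t\le n+1$, the linear forms $z_t$ and $z_t^*$ share all terms with innovations after time $m$. Hence

$$
z_t-z_t^*=O_*(\beta_{n-m-K}),\qquad\beta_{n-m-K}=o(n^{-1/2}),
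$$

because $K=o(\sqrt n)$ and $j\beta_j\to0$. For $i\le d$, we have $s_{n,i}-u_{n,i}=O_*(n^{-1/2})$, and (A.3) gives $u_{n,i}-u_{m,i}=O_*(n^{-1/4})$. This proves (iii). Replacing every $z_j$ by $z_j^*$ in $e_{n+1,k}$ produces $\epsilon_{n+1}+r_k^*$, so (iv) follows from $|\mathbf a(k-d)|_1\le C$. □

**Proof of Theorem 1.** Write $\mathcal L=L_n^d(\mathbf w)$, and define $R_k$ by

$$
y_{n+1}-\hat y_{n+1}(k)=\epsilon_{n+1}+T_k+R_k.
$$

The sum $T_k+R_k$ is $\mathcal F_n$-measurable, so

$$
\mathrm E\big(y_{n+1}-\hat y_{n+1}(\mathbf w)\big)^2-1=\Big\|\sum_kw_kT_k+\sum_kw_kR_k\Big\|_2^2. \tag{A.8}
$$

From (3.1) we also have

$$
N\mathcal L\ge\sum_{k,l}w_kw_l\min(k,l)\ge1,\qquad\mathcal L\ge w_k^2A_k\ \text{ for every }k. \tag{A.9}
$$

*Step 1: the second moment of the surrogate.* Write $\Gamma=PP'$ with $P$ lower triangular, and put $\zeta_j=(P^{-1}\mathbf z^*)_j(P^{-1}h)_j$. Triangularity gives

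$$
T_k=r_k^*-N^{-1/2}\Big(\xi_n+\sum_{j=1}^{k-d}\zeta_j\Big).
$$

The vector $h$ is a martingale sum with $\mathrm Eh=0$ and $\mathrm Ehh'=\kappa\Gamma$, where $\kappa=(m-K)/N$. The family consisting of $\mathbf z^*$ and the $r_k^*$ is centered and independent of $(\xi_n,h)$, and $\mathbf z^*$ has covariance $\Gamma$. Factoring expectations therefore gives

$$
\mathrm E\zeta_i\zeta_j=\kappa\,1(i=j),\qquad\mathrm E\xi_n\zeta_j=\mathrm E\xi_nr_k^*=\mathrm Er_k^*\zeta_j=0.
$$

Moreover, $-r_k^*$ is the residual from projecting $\sum_{j\ge1}a_jz^*_{n+1-j}$ on the first $k-d$ coordinates of $\mathbf z^*$. These projections are nested, so $\mathrm Er_k^*r_l^*=A_{\max(k,l)}$. This proves (3.2). By (3.1), (A.9) and Lemma 4,

$$
\sup_{\mathbf w\in\mathcal H_n^d}\left|\frac{\|\sum_kw_kT_k\|_2^2}{\mathcal L}-1\right|\le|\mathrm E\xi_n^2-d(d+1)|+(1-\kappa)\to0. \tag{A.10}
$$

*Step 2: the remainder for one model.* Let $\mathcal E$ be the event $|G^{-1}|\,|\hat G-G|\le1/2$. On this event $\lambda_{\min}(\hat G)\ge\lambda_{\min}(G)/2$. Hence $|\hat G(k)^{-1}|$ and $|G(k)^{-1}|$ are at most $2|G^{-1}|=O_*(1)$ for every $k$. Suppressing $k$, we have the identity

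$$
s_n'\hat G^{-1}\hat g-x^{*\prime}G^{-1}g=s_n'\hat G^{-1}(\hat g-g)+s_n'\hat G^{-1}(G-\hat G)G^{-1}g+(s_n-x^*)'G^{-1}g.
$$

Both $s_n(k)$ and $g(k)$ are $O_*(\sqrt k)$. Subtracting (A.4) from (A.2) and applying Lemma 5 gives, uniformly in $k$,

$$
\sqrt N\,\|R_k1_{\mathcal E}\|_2\le o(1)+C\big(kn^{-1/4}+k^2n^{-1/2}+k\tau_k\big). \tag{A.11}
$$

By Lemmas 3(ii) and 5(i) and Assumption 4, $|G^{-1}|\,|\hat G-G|=O_*(n^{-1/6})$. Markov's inequality shows that $\Pr(\mathcal E^c)$ decays faster than every power of $n$. On the other hand, (2.4), (A.4), Lemma 3 and $y_t=O_*(n^d)$ give the crude bound $R_k=O_*(n^{5d+3})$. Therefore

$$
\sqrt N\max_k\|R_k1_{\mathcal E^c}\|_2\le\sqrt N\max_k\|R_k\|_4\,\Pr(\mathcal E^c)^{1/4}\to0,
$$

and (A.11) holds without the indicator.

*Step 3: averaging the remainders.* Since $kl\le K\min(k,l)$, (A.9) gives $\sum_kw_kk\le(KN\mathcal L)^{1/2}$. By Assumption 4,

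$$
\frac{\sum_kw_k(kn^{-1/4}+k^2n^{-1/2})}{\sqrt{N\mathcal L}}\le K^{1/2}n^{-1/4}+K^{3/2}n^{-1/2}\to0.
$$

For the last term of (A.11), fix $k_0$. If $A_k=0$, then $\tau_k=0$. If $A_k>0$, then $w_k\le(\mathcal L/A_k)^{1/2}$ by (A.9). Using this for $k\le k_0$, and $N\mathcal L\ge1$ for $k>k_0$, we obtain

$$
\frac{\sum_kw_kk\tau_k}{\sqrt{N\mathcal L}}\le\frac1{\sqrt N}\sum_{k\le k_0,\ A_k>0}\frac{k\tau_k}{A_k^{1/2}}+\sup_{k>k_0}k\tau_k.
$$

The right side does not depend on $\mathbf w$, and it tends to zero when $n\to\infty$ and then $k_0\to\infty$. The $o(1)$ term in (A.11) is negligible because $N\mathcal L\ge1$. Minkowski's inequality now gives

$$
\sup_{\mathbf w\in\mathcal H_n^d}\frac{\|\sum_kw_kR_k\|_2}{\sqrt{\mathcal L}}\to0. \tag{A.12}
$$

The theorem follows from (A.8), (A.10), (A.12) and the triangle inequality in $L^2$. □
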